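# A Short Convergence Proof for FedCut, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedCut, due to Gu, Fan, Tang and Yang, defends federated learning against Byzantine colluders by spectral clustering of a time-averaged similarity graph. Its main theorem claims linear convergence up to a bounded error. We show that this theorem is false as printed. An arbitrarily small fraction of colluders, always far from the benign updates, can make FedCut select *only attackers*. We then give short, self-contained proofs of two corrected versions. The first keeps the algorithm and adds two hypotheses, neither of which can be dropped. Detection is then exact, and the error term improves from $\tilde O(\sigma_0^2+\kappa^2+\alpha^2\kappa^2)$ to $(\sigma_0+2\alpha\kappa)^2$. The second keeps the printed hypotheses and adds one projection step to the algorithm.

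**Index Terms:** federated learning, Byzantine colluders, spectral clustering, convergence.

## 1 Introduction

In federated learning [2], a server trains a model by averaging updates that clients compute on their own data. Averaging lets a single malicious client move the model anywhere [3], and coordinated attackers are harder to filter out than isolated ones. Gu et al. [1] proposed FedCut to deal with such *colluders*. It clusters the clients spectrally and averages the largest cluster. Their main theorem [1, Theorem 2] bounds the distance from the iterates to the optimum. It rests on a bound for the aggregation error [1, Theorem 1]. Throughout, [1] means the arXiv version of November 2022.

Two obstacles face a simpler proof. First, the argument in [1] imports an invariant-subspace perturbation theorem, a description of ideal spectral clustering and a probabilistic guarantee for Kmeans. It then needs a three-term error decomposition and a bound on the drift of local models. Second, it treats the graph as having one fixed block structure, which its assumptions do not provide. This gap cannot be filled, so **we do not prove the theorem exactly as printed: we refute it and prove corrected versions.** We make three contributions.

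- First, we give a counterexample to both theorems of [1] (Sect. 4).
- Second, we prove their conclusions, with sharper bounds, for the unmodified algorithm when the clients form stable parties and the kernel scale fits the data (Sect. 5.1). One entrywise estimate controls the eigengap rule, the time average and the row normalization. Convergence follows from one triangle inequality. The imported results and the drift analysis are not needed.
- Finally, we show that one extra projection restores convergence under the printed hypotheses alone (Sect. 5.2).

## 2 Related Work

**Analysis of FedCut.** The only earlier analysis we know is [1, Appendix C], whose three imported results come from [4], [5], [6]. Adaptive attacks on other filtering defenses are studied in [7]. We know of no earlier counterexample to the theorems of [1].

**Spectral clustering.** Comparison with a block-diagonal matrix goes back at least to Ng, Jordan and Weiss [4], and is also the plan of [1]. Our inequality (6) is a Frobenius-norm form of the Davis–Kahan bound [8], whose short standard proof we include. Passing from such a bound to approximate Kmeans follows Lei and Rinaldo [9].

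**Descent with inexact gradients.** Reducing Byzantine convergence to a per-round error bound is standard [10], [11]. Sharma et al. [12] recently formalized this reduction. They also use benign updates on a simplex, as we do, in an example against Krum. We claim no novelty for Lemma 2.

**Robust centers.** The smallest majority ball of Sect. 5.2 and its analysis are due to Hsu and Sabato [13], following Nemirovsky and Yudin [14]. Clipping around a center appears as a Byzantine defense in [15].

## 3 Preliminary

### 3.1 Federated Learning with Byzantine Clients

There are $K$ clients. A set $V_R$ of $m$ clients is benign, and the other $q=\alpha K$ are Byzantine, where $0<\alpha<\frac12$. The objective is $F=\frac1m\sum_{i\in V_R}F_i$, with minimizer $w^*$.

In round $t$, a benign client uploads $g_i^t=\nabla F_i(w^{t-1})+\xi_i^t$. Here $\xi_i^t$ is mini-batch noise, which vanishes in the exact-gradient model of [1, Eq. (2)]. Attackers choose their uploads with full knowledge of the others. The server forms an aggregate $\hat g^t$ and sets $w^t=w^{t-1}-\eta\hat g^t$. We write $\bar g^t$ for the mean benign upload.

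The assumptions of [1] are the following, with $\kappa>0$ and $C$ a large constant.

**Assumption 1.** $\|\nabla F_i-\nabla F\|\le\kappa$ for all $i\in V_R$.

**Assumption 2.** Each Byzantine upload is either within $\kappa$ of $\nabla F(w^{t-1})$ or farther than $C\kappa$ from it.

**Assumption 3.** $\mathbb E\|\xi_i^t\|^2\le\sigma_0^2$ for all $i\in V_R$ and all $t$.

**Assumption 4.** $F$ is $L$-smooth and $\mu$-strongly convex.

### 3.2 FedCut

FedCut has a preselected finite set $\Sigma$ of kernel scales. Round $t$ proceeds as follows [1, Algos. 1–3].

1. For each $\sigma\in\Sigma$, put $A_{ij}=\exp(-\|g_i^t-g_j^t\|^2/2\sigma^2)$, $d_i=\sum_jA_{ij}$ and $N_{ij}=A_{ij}/\sqrt{d_id_j}$. Order the eigenvalues of $N$ decreasingly, and let $c_\sigma$ be the position of the largest gap.
2. Among scales with $c_\sigma<K/2$, select the one with the largest gap. Call its matrix $N^t$ and put $c=c_\sigma$. A further "mimic" branch isolates some clients, but it can run only if some $c_\sigma$ exceeds $K/2$.
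3. Form $M^t=\frac1t(N^1+\dots+N^t)$. Let the columns of $Y$ be its top $c$ orthonormal eigenvectors. Normalize the rows of $Y$ and split them into $c$ clusters by Kmeans.
4. Let $\hat g^t$ be the mean upload of the largest cluster.

The Kmeans cost is the sum of squared distances to the cluster means. The algorithms in [1] do not fix a solver, so we allow any solver whose cost is at most $16K$ times the optimum.

This includes Lloyd's method with farthest-first seeding [16]. Indeed, if the seeds have covering radius $r$, the cost is at most $Kr^2$. Some $c+1$ points are pairwise at least $r$ apart, so the optimum is at least $r^2/2$. Randomized solvers are treated in Remark 3.

### 3.3 The Claimed Guarantees

Let $\delta$ be the largest eigengap, and put

$$Z_1=\frac{4\sqrt{mq\,\epsilon}}{\delta-\sqrt{2mq\,\epsilon}},\qquad \epsilon=e^{-C^2\kappa^2/2\sigma^2}.$$

Theorem 1 of [1] claims that Assumptions 1–2 give $\|\hat g-\nabla F\|\le\tilde O(\alpha\kappa)$ with probability $1-\tilde O(\sqrt{Z_1})$. Theorem 2 of [1] claims that Assumptions 1–4 and $\eta<\min\{\frac1{4L},\frac1\mu\}$ give

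$$\|w^T-w^*\|^2\le\Big(1-\frac{C_1\mu}{L}\Big)^T\|w^0-w^*\|^2+\frac{\Gamma}{\mu^2},\qquad \Gamma=\tilde O(\sigma_0^2+\kappa^2+\alpha^2\kappa^2).\tag{1}$$

The argument there takes expectations over mini-batches and has $C_1=\eta L/2$.

## 4 Failure Cases Caused by Regrouping Colluders

FedCut reads the number of clusters from the current round, but reads the eigenvectors from the whole history. Colluders can exploit this by acting together for a long time and then scattering. The number of clusters jumps, while the history still shows the colluders as one group. The extra clusters are therefore cut out of the benign clients.

**Proposition 1.** *Fix any $\Sigma$, any $0<\kappa\le\frac14\min\Sigma$, any $C$, $\eta$ and $w^0$, and an integer $s\ge3$. There are an instance in $\mathbb R^s$ with $\alpha=1/s$, $\mu=L=1$, $\sigma_0=0$, $w^*=0$, and a round $T$, with the following property. For all sufficiently large $H$, there is an attack under which Assumptions 1–4 hold and FedCut selects exactly the attackers in round $T$. Moreover,*

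$$\|\hat g^T-\nabla F(w^{T-1})\|=\frac{H}{\sqrt s},\qquad \|w^T-(1-\eta)^Tw^0\|=\frac{\eta H}{\sqrt s}.$$

All proofs are in the Appendix.

**Remark 1.** The right side of (1) does not depend on $H$, so (1) is false. In the example $\delta\ge\frac23$ in every round, so a large $C$ makes $Z_1$ arbitrarily small. Hence Theorem 1 of [1] is false too. The variants in the appendix of [1], whose error bounds carry factors of $C$, also fail, because $H\to\infty$ with $C$ fixed.

## 5 Convergence Analysis

### 5.1 The Unmodified Algorithm

**Assumption 5 (stable parties).** The clients split into $p<K/2$ nonempty parties $V_1\supseteq V_R,\ V_2,\dots,V_p$, the same in every round. Uploads in one party are at most $2\kappa$ apart. Uploads in different parties are at least $S$ apart.

**Assumption 6 (matched scale).** $\min\Sigma\ge4\kappa$, and $\varepsilon:=\exp\big(-S^2/2(\max\Sigma)^2\big)$ satisfies $Kp\varepsilon\le\frac1{50}$.

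**Remark 2.** Assumption 5 allows lone attackers, several colluding groups, attackers hidden among the benign clients, and mixtures of these. The proof in [1] already uses separated parties, with $S=C\kappa$, and already applies the bound $2\kappa$ to the benign uploads themselves. The diameter bound for the other parties and the condition $\min\Sigma\ge4\kappa$ are new.

The condition on $\varepsilon$ covers the range in which the probability claimed in [1] is informative. Take $S=C\kappa$ and $\sigma=\max\Sigma$. Since $\delta\le1$, $m>K/2$ and $p\le q+1\le2q$, a positive $Z_1$ satisfies

$$Z_1^2\ge16mq\varepsilon\ge4Kp\varepsilon.$$

So $0<Z_1\le\frac14$ implies $Kp\varepsilon\le\frac1{50}$.

**Theorem 1.** *Under Assumptions 5 and 6, in every round FedCut finds $c=p$, recovers the parties exactly and selects $V_1$. Consequently $\|\hat g^t-\bar g^t\|\le2\alpha\kappa$.*

**Remark 3.** Theorem 1 is deterministic. Suppose instead that Kmeans is randomized, with expected cost at most $\beta$ times the optimum. The proof shows that the optimum is at most $64Kp^2\varepsilon^2$ and that every wrong partition costs more than $\frac12$. By Markov's inequality, a round fails with probability at most $128\beta Kp^2\varepsilon^2$. In the setting of Remark 2 this is at most $8\beta Z_1^4/K$, compared with $\tilde O(\sqrt{Z_1})$ in [1].

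**Theorem 2.** *Under Assumptions 3–6, for $0<\eta\le1/L$ and every $T$, FedCut satisfies*

$$\mathbb E\|w^T-w^*\|^2\le(1-\eta\mu)^T\|w^0-w^*\|^2+\frac{\Gamma}{\mu^2}\tag{2}$$

*with $\Gamma=(\sigma_0+2\alpha\kappa)^2$. With exact gradients, (2) holds without the expectation and with $\sigma_0=0$.*

This is (1) with $C_1=\eta L$, a wider range of step sizes, and no separate $\kappa^2$ term.

### 5.2 The Unmodified Assumptions

Among closed balls that are centered at an upload and contain the uploads of more than $K/2$ clients, let $\mathcal B^t$ be one of smallest radius. *Safeguarded FedCut* replaces $\hat g^t$ by its projection onto $\mathcal B^t$. This step has no parameter, and the ball is found from distances that FedCut already computes.

**Theorem 3.** *Under Assumptions 1, 3 and 4, for any attack and $0<\eta\le1/L$, safeguarded FedCut satisfies (2) with*

$$\Gamma=25\Big(\kappa+\sigma_0\sqrt{\tfrac{2}{1-2\alpha}}\Big)^2.$$

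*With exact gradients, (2) holds without the expectation and with $\Gamma=25\kappa^2$.*

For exact gradients this gives (1) uniformly over $\alpha<\frac12$. With noise, the constant in front of $\sigma_0^2$ grows as $\alpha\to\frac12$. The guarantee comes from the ball and uses nothing about the spectral step.

## 6 Discussion and Conclusion

The convergence theorem of [1] needs a change to either its hypotheses or its algorithm, and both changes admit short proofs. The spectral analysis becomes simple once the normalized matrix is compared, entry by entry, with a projector that depends only on the parties. Such bounds survive averaging over time even though the degrees and scales vary. We have not analyzed the mimic branch, which the convergence proof in [1] also omits. Our counterexample concerns the worst-case guarantee and does not dispute the experiments of [1].

## Appendix: Proof

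We use two textbook facts.

- **(F1)** Corresponding ordered eigenvalues of symmetric matrices $X$ and $X'$ differ by at most the largest absolute row sum of $X-X'$. This is Weyl's inequality combined with the row-sum bound on the spectral norm.
- **(F2)** If $0\le\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle\le\frac\ell2\|y-x\|^2$ for all $x,y$, then $\nabla\varphi$ is $\ell$-Lipschitz [17, Theorem 2.1.5].

### A.1 Proof of Theorem 1

Let $n_k=|V_k|$. Let $P$ be the rank-$p$ projector that averages over parties: $P_{ij}=1/n_k$ if $i,j\in V_k$, and $P_{ij}=0$ otherwise.

**Lemma 1.** *Under Assumptions 5 and 6, let $X$ be the matrix $N$ of any round and scale, or an average of such matrices. For $i\in V_k$ and $j\in V_l$,*

$$\Big|X_{ij}-\frac1{n_k}\Big|\le\frac1{7n_k}\quad(k=l),\qquad 0\le X_{ij}\le\frac{8\varepsilon}{7\sqrt{n_kn_l}}\quad(k\ne l).\tag{3}$$

*For any symmetric $X$ satisfying (3), the absolute row sums of $X-P$ are at most $\frac16$, and*

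$$X\text{ has }p\text{ eigenvalues in }[\tfrac56,\tfrac76]\text{ and all others in }[-\tfrac16,\tfrac16].\tag{4}$$

*Proof.* Inside a party, $1\ge A_{ij}\ge e^{-1/8}\ge\frac78$. Across parties, $A_{ij}\le\varepsilon$. As $K\varepsilon\le\frac1{50}$, we get $\frac78n_k\le d_i\le\frac{51}{50}n_k$ for $i\in V_k$. Since $\frac78\cdot\frac{50}{51}\ge\frac67$, this gives (3) for $N$, and averaging preserves (3). The absolute row sums of $X-P$ are at most $\frac17+\frac87K\varepsilon<\frac16$. Now (F1) gives (4). ∎

*Proof of Theorem 1.* By (4), for every scale the $p$-th gap of $N$ is at least $\frac23$ and every other gap is at most $\frac13$. So $c=p<K/2$, and the mimic branch does not run.

Let $M=M^t$, and let $M'$ be $M$ with its entries across parties set to zero. Both matrices satisfy (3), and hence (4). Let $\Pi=YY^\top$ and $\Pi'$ be the projectors onto their top $p$ eigenvectors.

*The rows of $\Pi'$.* By (F1), the block of $M'$ on $V_k$ has exactly one eigenvalue $\lambda\ge\frac56$. Let $u_k$ be its unit eigenvector, extended by zero. Then $\Pi'=\sum_ku_ku_k^\top$, so the row of $\Pi'$ indexed by $i\in V_k$ is $u_k(i)\,u_k$.

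Choose the sign of $u_k$ so that an entry $a$ of largest modulus is positive. Then $a\ge1/\sqrt K$. On $V_k$, each entry of $\lambda u_k=Pu_k+(M'-P)u_k$ is within $a/6$ of the same constant. Hence $\lambda(a-u_k(i))\le a/3$, and

$$u_k(i)\ge\tfrac35a\ge\frac1{2\sqrt K}\qquad(i\in V_k).\tag{5}$$

*The rows of $\Pi$.* For eigenpairs $(\lambda,v)$ of $M$ and $(\lambda',v')$ of $M'$,

$$v^\top(M-M')v'=(\lambda-\lambda')\,v^\top v',\qquad v^\top(\Pi-\Pi')v'=(\mathbf 1_{\lambda\ge5/6}-\mathbf 1_{\lambda'\ge5/6})\,v^\top v'.$$

When the two indicators differ, $|\lambda-\lambda'|\ge\frac23$ by (4). Summing squares over two orthonormal eigenbases, and then using (3), gives

$$\|\Pi-\Pi'\|_F\le\tfrac32\|M-M'\|_F\le\tfrac32\cdot\tfrac87\,p\varepsilon\le2p\varepsilon.\tag{6}$$

Since $2p\varepsilon<1/(2\sqrt K)$, (5) and (6) show that no row of $\Pi$ vanishes. Let $x_i$ be the normalized rows of $\Pi$. They are an isometric copy of the points given to Kmeans, because $y\mapsto yY^\top$ is a linear isometry.

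For nonzero vectors, the triangle inequality gives $\big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\big\|\le\frac{2\|x-y\|}{\|y\|}$. With (5) and (6), this yields

$$\sum_k\sum_{i\in V_k}\|x_i-u_k\|^2\le16K\|\Pi-\Pi'\|_F^2\le64Kp^2\varepsilon^2<\frac1{32K}.\tag{7}$$

*Kmeans.* By (7), the optimal cost is below $\frac1{32K}$, so the solver's cost is below $\frac12$. The $u_k$ are orthonormal, and each $x_i$ is within $\frac15$ of its $u_k$. So points of different parties are more than $1$ apart, and a cluster containing two such points costs more than $\frac12$. Thus no cluster meets two parties. There are $p$ parties and at most $p$ clusters, so the clusters are the parties. The largest is $V_1$, because $m>K/2$.

*The aggregate.* Suppose $V_1$ contains $q'\le q$ attackers. Each of their uploads is within $2\kappa$ of every benign upload, and hence of $\bar g^t$. Therefore

$$\|\hat g^t-\bar g^t\|\le\frac{q'}{m+q'}\,2\kappa\le2\alpha\kappa.\qquad∎$$

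### A.2 Proof of Theorem 2

**Lemma 2.** *Let Assumption 4 hold, let $0<\eta\le1/L$, and put $e^t=\hat g^t-\nabla F(w^{t-1})$. If $\mathbb E\|e^t\|^2\le\Gamma$ for all $t$, then (2) holds. The same is true with both expectations removed.*

*Proof.* Apply (F2) to $\varphi=\frac12\|\cdot\|^2-\eta F$. The map $w\mapsto w-\eta\nabla F(w)$ is $(1-\eta\mu)$-Lipschitz and fixes $w^*$. Hence

$$\|w^t-w^*\|\le(1-\eta\mu)\|w^{t-1}-w^*\|+\eta\mu\cdot\frac{\|e^t\|}{\mu}.$$

The right side is a convex combination, so

$$\|w^t-w^*\|^2\le(1-\eta\mu)\|w^{t-1}-w^*\|^2+\eta\mu\cdot\frac{\|e^t\|^2}{\mu^2}.$$

Iterate, and use $\eta\mu\sum_{j<T}(1-\eta\mu)^j\le1$. ∎

*Proof of Theorem 2.* By Theorem 1, $\|e^t\|\le2\alpha\kappa+\frac1m\sum_{i\in V_R}\|\xi_i^t\|$. Minkowski's inequality gives $\mathbb E\|e^t\|^2\le(2\alpha\kappa+\sigma_0)^2$. Apply Lemma 2. ∎

### A.3 Proof of Theorem 3

Fix a round. Let $\nu$ be the $(\lfloor K/2\rfloor+1)$-th smallest of the $m$ norms $\|\xi_i^t\|$, and put $\rho=\kappa+\nu$. More than $K/2$ clients have uploads within $\rho$ of $\nabla F(w^{t-1})$.

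A ball of radius $2\rho$ around one of these uploads contains them all, so $\mathcal B^t$ has radius at most $2\rho$. Two majorities intersect, so $\mathcal B^t$ contains one of these uploads. Every point of $\mathcal B^t$ is therefore within $5\rho$ of $\nabla F(w^{t-1})$. In particular, $\|e^t\|\le5(\kappa+\nu)$.

At least $m-\lfloor K/2\rfloor\ge(1-2\alpha)K/2$ of the noise norms are at least $\nu$. Hence $\mathbb E\nu^2\le2\sigma_0^2/(1-2\alpha)$. Apply Minkowski's inequality and Lemma 2. ∎

### A.4 Proof of Proposition 1

*The instance.* Let $\mathbf e_1,\dots,\mathbf e_s$ be the standard basis of $\mathbb R^s$, with mean $\bar{\mathbf e}$. Take $K=s^2$ clients: $s$ attackers, and $s$ benign groups of $s-1$ clients each. Clients in group $j$ have loss

$$\tfrac12\|w-\kappa(\mathbf e_j-\bar{\mathbf e})\|^2$$

and upload exact gradients. Then $\nabla F(w)=w$, and Assumptions 1, 3 and 4 hold. Put

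$$z_\sigma=e^{-\kappa^2/\sigma^2},\qquad\theta_\sigma=\frac{1-z_\sigma}{1+(s-1)z_\sigma}\in(0,1),$$

and fix $T>1/\min_{\sigma\in\Sigma}\theta_\sigma$.

In rounds $t<T$, every attacker uploads $w^{t-1}+H\mathbf e_1$. In round $T$, attacker $b$ uploads $w^{T-1}+H\mathbf e_b$. Assumption 2 holds once $H>C\kappa$.

*The number of clusters.* For large $H$, the rounds $t<T$ satisfy Assumptions 5 and 6 with two parties and $S=H-\kappa$. By Theorem 1, FedCut selects $V_R$ in these rounds, so $w^{T-1}=(1-\eta)^{T-1}w^0$.

Round $T$, taken alone, satisfies the same assumptions with $s+1<K/2$ parties, namely $V_R$ and $s$ singletons. By Lemma 1, FedCut takes $c=s+1$ and the mimic branch does not run.

*The eigenvectors.* Let $H\to\infty$. There are finitely many possible sequences of selected scales, so we may treat each sequence separately. Every $N^t$ tends to a matrix with a benign block and an attacker block.

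In the benign block, the weights are $1$ within groups and $z_\sigma$ between groups. After normalization, its eigenvalues are:

- $1$ on constant vectors;
- $\theta_\sigma$ on vectors that are constant on each group and sum to zero;
- $0$ on the orthogonal complement of these.

These eigenspaces do not depend on $\sigma$, so averaging over rounds only averages the values $\theta_\sigma$.

The attacker block of $M^T$ tends to $\frac{T-1}{T}\cdot\frac1s\mathbf 1\mathbf 1^\top+\frac1TI$. Its eigenvalues are $1$ on constant vectors and $1/T$ on their complement.

By the choice of $T$, the top $s+1$ eigenvalues of the limit are strictly larger than the rest. Their eigenspace is spanned by the indicators of the $s$ benign groups and of the set of attackers. The corresponding projector of $M^T$ therefore converges. Its normalized rows tend to $s+1$ orthonormal vectors, one for each of these sets.

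*The selection.* For large $H$, the left side of (7), formed with these $s+1$ sets and vectors, is below $\frac1{32K}$. As in A.1, Kmeans returns exactly these sets. The attackers form the largest one, since $s>s-1$. Thus $\hat g^T=w^{T-1}+H\bar{\mathbf e}$, and $\|\bar{\mathbf e}\|=1/\sqrt s$ gives both formulas. ∎

**Remark 4 (neither added assumption can be dropped).** In this example, the fixed partition into benign clients and attackers violates only the diameter bound of Assumption 5. The fixed partition into $V_R$ and singletons violates only separation. Switching from the first to the second in round $T$ violates only stability. So each of these three requirements is needed.

For Assumption 6, let the attackers always upload $w^{t-1}+H\mathbf e_1$, so that Assumption 5 holds, and take $\Sigma=\{\sigma\}$.

- If $\sigma^2<\kappa^2/\ln(s+1)$, then $\theta_\sigma>\frac12$. As $H\to\infty$, the spectrum tends to $1,1,\theta_\sigma,\dots,\theta_\sigma,0,\dots,0$, whose largest gap is at position $s+1$. The argument above shows that FedCut selects the attackers already in round 1.
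- If $\sigma\to\infty$ with $H$ fixed, then $N\to\frac1K\mathbf 1\mathbf 1^\top$ and $c=1$. Every client is accepted, and the aggregation error is $H/s$, where $H$ is arbitrary.

So the scale must be bounded both below and above.
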